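# ASYMPTOTIC MINIMAX FORECASTING IN NONPARAMETRIC AUTOREGRESSION WITHOUT UNIFORM MIXING

Claude

*Autonomous unpublished manuscript*

We determine the exact asymptotic minimax risk of one-step forecasts in a stationary nonparametric autoregression of order $d$ and Sobolev smoothness $\beta>d/2$, when nothing is assumed about the speed of mixing. The rate is that of regression, but the constant is not Pinsker's, even for independent Gaussian innovations. It is the constant of a regression problem with an exponentially distributed sample size. This amounts to dividing the number of observations by an explicit factor strictly between $1+\beta/d$ and $2+2\beta/d$. Without the Markov property the factor is exactly $2+2\beta/d$. A single data-driven forecaster attains both constants, and it meets Pinsker's bound on uniformly ergodic classes.

Key words: exact asymptotics, forecasting, nonparametric autoregression, Pinsker's constant, regeneration, sharp adaptation.

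2020 Mathematics Subject Classification: Primary 62G08; secondary 62C20, 62M05, 62M20.

## 1. Introduction

This paper asks how accurately the next value of a stationary autoregression can be forecast if the autoregression function is smooth but the strength of the dependence is unknown. Accuracy is measured by the maximum risk over a Sobolev class, and we look for the exact asymptotic constant.

Constants of this kind go back to Pinsker (1980). They were obtained for regression by Nussbaum (1985) and Golubev and Nussbaum (1990). Neumann and Thorarinsdottir (2006) found Pinsker's constant in first-order autoregression, after normalizing the loss by a functional of the stationary density. Their kernel estimators approach the bound if the bandwidth is chosen with knowledge of the model. Dalalyan (2005) has a sharp adaptive result for ergodic diffusions, and Grama and Neumann (2006) proved that autoregression is locally asymptotically equivalent to regression. These results suggest that dependence costs nothing to first order. They rest, however, on ergodic averages which converge uniformly over the processes considered.

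Without such uniformity the sample may miss the region of interest, so uniformly consistent estimation is impossible. Forecasting remains possible, since it needs the function only at the present state. For finite alphabets, the minimax forecasting risk without mixing conditions was found up to constant factors by Falahatgar, Orlitsky, Pichapati and Suresh (2016), Han, Jana and Wu (2023), and Han, Jiang and Wu (2024). We borrow two devices from Han, Jana and Wu. One is to average a sequential forecaster over its starting times. The other is to randomize the sample size by an uninformative state. Exact constants for a related problem with independent data, predictive density estimation in Gaussian regression, are due to Xu and Liang (2010).

We show that autoregression has an efficiency bound of its own. Pinsker's bound depends on the sample size through $\kappa/n$, where $\kappa=\beta/(\beta+d)$. Without uniform mixing this number must be replaced by

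$$\kappa_M=\int_0^\infty\Big(\int_0^\infty\frac{v e^{-v}}{1+v\tau}\,dv\Big)^{1+d/(2\beta)}d\tau .$$

For $d=1$ and $\beta=2$, more than three times as many observations are needed for the same accuracy. The least favorable processes can be taken to be geometrically ergodic Gaussian autoregressions.

What matters is the number of earlier visits to a neighborhood of the present state. A Markov chain with regular transition densities nearly regenerates at each such visit. A renewal inequality then shows that the exponential law is the least favorable law of this number, in the order of Laplace transforms. This order suffices because Gaussian Bayes risks are completely monotone in the sample size. For general stationary processes the uniform law takes the place of the exponential law.

## 2. Main Assumptions and a Stacked Least Squares Forecaster

Let $(X_t)_{t\in\mathbb Z}$ be strictly stationary with law $P$. Put $\mathcal F_t=\sigma(X_s:s\le t)$ and $Y_t=(X_t,\dots,X_{t-d+1})'$. We observe $Y_0,\dots,Y_n$. The region of interest is $Q=[0,1]^d$, and we suppose that

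$$X_{t+1}=m(Y_t)+\sigma(Y_t)\varepsilon_{t+1}\qquad\text{whenever }Y_t\in Q.\tag{2.1}$$

Fix an integer $\beta>d/2$ and $L>0$, and write

$$\rho=\frac d{2\beta},\qquad \alpha=\frac1{1+\rho}=\frac{2\beta}{2\beta+d},\qquad \mathcal E(f)=\sum_{i_1,\dots,i_\beta=1}^d\int_Q(\partial_{i_1}\cdots\partial_{i_\beta}f)^2 .$$

Let $\mathrm{Lip}(A)$ be the set of functions $Q\to[0,A]$ with Lipschitz constant at most $A$ in the maximum norm. We assume, for some $A\ge1$:

**(A1)** $\sigma\in\mathrm{Lip}(A)$. On $\{Y_t\in Q\}$, $E(\varepsilon_{t+1}|\mathcal F_t)=0$, $E(\varepsilon_{t+1}^2|\mathcal F_t)=1$ and $E(\varepsilon_{t+1}^4|\mathcal F_t)\le A$.

**(A2)** The conditional law of $Y_t$ given $\mathcal F_{t-d}$ has on $Q$ a density $p_t\in\mathrm{Lip}(A)$.

**(A3)** $m\in W_2^\beta(Q)$, $\mathcal E(m)\le L$, and $|m|\le A$ on $Q$.

The class of all such laws is $\mathcal P_S(A)$. The subclass for which $(Y_t)$ is a Markov chain is $\mathcal P_M(A)$. Neither ergodicity nor positivity of any density is required. If $d=1$ and (2.1) holds everywhere, with $\sigma$ bounded away from zero and i.i.d. innovations having a Lipschitz density, then (A2) holds whatever $m$ is.

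The stationary density on $Q$ is $\pi_P=Ep_0$. Let $w\in\mathrm{Lip}(A)$ be a weight function, extended by zero outside $Q$. For a forecaster $T=T(Y_0,\dots,Y_n)$ we put

$$R_n(T,P)=E\big[w(Y_n)(T-m(Y_n))^2\big],\qquad J(P)=\int_Q\sigma^2w^{1+\rho}\pi_P^{\rho}.$$

Thus $R_n$ is the excess of the weighted mean squared error of $T$, as a forecast of $X_{n+1}$, over that of $m(Y_n)$. The functional $J$ will normalize the risk.

We need two tools. Let $(\varphi_k)$ be an orthonormal basis of $L_2(Q)$ which diagonalizes the form $\mathcal E$ on $W_2^\beta(Q)$, with eigenvalues $\mu_1\le\mu_2\le\dots$. Let $c_d$ be $(2\pi)^{-d}$ times the volume of the unit ball. Then

$$\mu_k\sim(k/c_d)^{1/\rho},\qquad \sup_Q\sum_{k\le D}\varphi_k^2\le CD.\tag{2.2}$$

The first relation is Weyl's law, which also holds for the form restricted to the closure of $C_c^\infty((0,1)^d)$; see Birman and Solomyak (1980). The second follows from the Gagliardo–Nirenberg inequality $\|f\|_\infty^2\le C\|f\|^{2-2\rho}(\|f\|^2+\mathcal E(f))^\rho$ on the span of $\varphi_1,\dots,\varphi_D$.

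The other tool is the ridge forecaster of Vovk (2001) and Azoury and Warmuth (2001). For $t\ge0$, take an indicator $e_t\le I(Y_t\in Q)$ and a square integrable vector $F_t=e_tF_t$, both functions of $Y_0,\dots,Y_t$. For a positive definite matrix $\Gamma$ put

$$\widehat y_t(Y_0,\dots,Y_t)=F_t'\Big(\Gamma+\sum_{s\le t}F_sF_s'\Big)^{-1}\sum_{s<t}F_sX_{s+1}.\tag{2.3}$$

Their regret inequality has the following consequence.

**Lemma 2.1.** *Let $P\in\mathcal P_S(A)$. For every nonrandom vector $u$ and every $N$, with sums over $0\le t\le N$,*

$$\sum Ee_t(\widehat y_t-m(Y_t))^2\le\sum Ee_t(u'F_t-m(Y_t))^2+u'\Gamma u+2A^2\log\det\Big(I+\Gamma^{-1}\sum EF_tF_t'\Big).$$

Now we define the forecaster. Let $K=\lceil\log n\rceil$ and $r=n-\lceil n/\log n\rceil$. Partition $Q$ into cubic cells $B$ of side $1/K$ and volume $b=K^{-d}$, and put

$$N_t(B)=\#\{0\le s<t-d:Y_s\in B\},\qquad S_B=\frac{N_r(B)}{nb}.$$

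We call $S_B$ the local sample size. The first two steps produce forecasts from $Y_0,\dots,Y_r$, for a trial value of $\beta$ and an integer $q\ge4$.

*Step 1: rarely visited cells.* Let $e_t$ indicate that $Y_t$ lies in a cell $B$ with $N_t(B)<nb/q$. Use (2.3) with $F_t=e_t(\varphi_k(Y_t))_{k\le n}$ and $\Gamma=(n/q)^{1-\alpha}\mathrm{diag}(k^{1/\rho})$, and set

$$T^0=\frac{e_r}{r+1}\sum_{t=0}^r\widehat y_t(Y_{r-t},\dots,Y_r).$$

*Step 2: local least squares.* For $0\le j\le q^2$ let $s_j=q^{-1}(1+1/q)^j$ and $\Omega_{B,j}=\{s_j\le S_B<s_{j+1}\}$, where $s_{q^2+1}=\infty$. Put $D_0=\lceil bn^{1-\alpha}/q^2\rceil$ and $D=q^3D_0$. Let $(\varphi_k^B)$ be the basis $(\varphi_k)$ rescaled to an orthonormal basis of $L_2(B)$ and extended by zero, and let $\Phi=(\varphi_k^B)_{k\le D}$. With sums over $0\le t<r-d$, define

$$c_t=\frac{I(N_t(B)<s_jnb)}{ns_j},\qquad G=\sum c_t\Phi(Y_t)\Phi(Y_t)',\qquad\widehat\theta=G^{-1}\sum c_t\Phi(Y_t)X_{t+1}.$$

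We set $\widehat\theta=0$ if $G$ has an eigenvalue below $1/2$. The indices $(l-1)D_0<k\le lD_0$ form the $l$th band. For $l\le q^3$ let

$$T^{B,j,l}=I(\Omega_{B,j})\sum_{k\text{ in band }l}\widehat\theta_k\varphi_k^B(Y_r).$$

*Step 3: stacking.* Let $F^B(Y_0,\dots,Y_r)$ be the vector of all $I(Y_r\in B)T^0$ and $T^{B,j,l}$, for all trial values $\beta,q\le\log n$. Define $\widehat y_t^B$ by (2.3) with $\Gamma=I$, $e_t=I(t\ge r,\,Y_t\in B)$, and $F_t=F^B(Y_{t-r},\dots,Y_t)$ for $t\ge r$. Our forecaster is

$$\widehat m_n=\frac1{n-r+1}\sum_B\sum_{t=r}^n\widehat y_t^B(Y_{n-t},\dots,Y_n).$$

It depends on nothing but the data and $d$.

**Remark 2.1.** The use of the eigenbasis follows Nussbaum (1985) and Speckman (1985). Adaptation by shrinking bands of coefficients is due to Efromovich and Pinsker (1984). Here the shrinkage factors are learned separately for each local sample size.

## 3. Asymptotic Properties of the Forecaster

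The dependence enters our risk bound only through the local sample size. Put $\pi_B=P(Y_0\in B)/b$. We say that classes $\mathcal P_n\subseteq\mathcal P_S(A)$ are *controlled by* a positive random variable $\xi$ if, for every $z>0$,

$$\limsup_{n\to\infty}\sup_{P\in\mathcal P_n}\max_B\Big\{b^{-1}E\big[I(Y_r\in B)e^{-zS_B}\big]-\pi_BEe^{-z\pi_B\xi}\Big\}\le0.\tag{3.1}$$

Define

$$h_\xi(\tau)=E(1+\xi\tau)^{-2},\qquad\kappa_\xi=\int_0^\infty h_\xi(\tau)^{1+\rho}d\tau,\qquad\gamma_\xi=(1-\alpha)^{\alpha-1}(c_d\kappa_\xi)^\alpha.$$

**Theorem 3.1.** *Suppose that $\mathcal P_n\subseteq\mathcal P_S(A)$ are controlled by $\xi$ and that $\kappa_\xi<\infty$. Then, uniformly in $P\in\mathcal P_n$ and $w\in\mathrm{Lip}(A)$,*

$$n^\alpha R_n(\widehat m_n,P)\le\gamma_\xi L^{1-\alpha}J(P)^\alpha+o(1).$$

To find $\xi$ for Markov chains we use a renewal inequality. By a stationary renewal set we mean a stationary random subset of $\mathbb Z$ whose parts to the left and right of $0$ are independent, given that it contains $0$.

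**Lemma 3.1.** *Let a stationary renewal set contain $0$ with probability $\vartheta>0$, and let $N$ be its number of points in $\{-k,\dots,-1\}$. Then, for $0<x<1$,*

$$E\big(x^N\mid 0\text{ is a point}\big)\le\frac1{x+(1-x)k\vartheta}.$$

This is a version of the fact that geometric compounds are "new worse than used" (Brown, 1990). It involves no condition on the gaps.

**Theorem 3.2.**

(i) *$\mathcal P_M(A)$ is controlled by a standard exponential variable.*

(ii) *$\mathcal P_S(A)$ is controlled by a uniform variable on $(0,1)$.*

(iii) *Classes $\mathcal P_n\subseteq\mathcal P_S(A)$ are controlled by $\xi=1$ if, with the inner supremum over cubes $C\subseteq Q$,*

$$\sup_{P\in\mathcal P_n}\sup_CE\Big|\frac1n\sum_{t=1}^nI(Y_t\in C)-P(Y_0\in C)\Big|\longrightarrow0.\tag{3.2}$$

We give the constants in these three cases the subscripts $M$, $S$ and $1$. From

$$(1+x)^{-2}=\int_0^\infty ve^{-v}e^{-vx}dv\tag{3.3}$$

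we get $h_M(\tau)=\int_0^\infty ve^{-v}(1+v\tau)^{-1}dv$. Jensen's inequality, for the densities $ve^{-v}$ and $e^{-v}$ in turn, gives

$$(1+2\tau)^{-1}<h_M(\tau)<(1+\tau)^{-1}=h_S(\tau),\qquad\tau>0.$$

Consequently,

$$\kappa_1=\frac\beta{\beta+d}<\frac\beta d<\kappa_M<\frac{2\beta}d=\kappa_S.\tag{3.4}$$

The number $\gamma_1$ is Pinsker's constant. For $d=1$ it equals $(2\beta+1)^{1/(2\beta+1)}[\beta/(\pi(\beta+1))]^{2\beta/(2\beta+1)}$.

## 4. Asymptotic Minimax Theory in Sobolev Classes

We now show that $\gamma_M$ and $\gamma_S$ cannot be improved. Fix a strictly positive Lipschitz function $w$ on $Q$. In this section all classes are subject to the further condition $J(P)\ge1/A$. We use the self-normalized minimax risk

$$\mathcal R_n(\mathcal P)=\inf_T\sup_{P\in\mathcal P}J(P)^{-\alpha}R_n(T,P).$$

Let $\mathcal P_G(A)\subseteq\mathcal P_M(A)$ consist of the Gaussian autoregressions. These satisfy $X_{t+1}=m(Y_t)+\varepsilon_{t+1}$ at all times, with $\varepsilon_{t+1}$ standard normal and independent of $\mathcal F_t$. We begin with the lower bounds.

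**Theorem 4.1.**

(i) *In the Gaussian model,*

$$\lim_{A\to\infty}\liminf_{n\to\infty}n^\alpha\mathcal R_n(\mathcal P_G(A))\ge\gamma_ML^{1-\alpha}.$$

(ii) *The same bound holds for the $[0,1]$-valued processes in $\mathcal P_M(A)$. For the $[0,1]$-valued processes in $\mathcal P_S(A)$ it holds with $\gamma_S$ in place of $\gamma_M$.*

Part (ii) shows that the effect does not require excursions outside $Q$. The matching upper bounds follow at once from Theorems 3.1 and 3.2.

**Theorem 4.2.** *For every $A$,*

$$\limsup_{n\to\infty}\sup_{P\in\mathcal P_M(A)}n^\alpha J(P)^{-\alpha}R_n(\widehat m_n,P)\le\gamma_ML^{1-\alpha}.$$

*The same holds with $\gamma_S$ on $\mathcal P_S(A)$, and with $\gamma_1$ on subclasses satisfying (3.2).*

Together they give our main result.

**Corollary 4.1.** *For $\mathcal P=\mathcal P_G$ and for $\mathcal P=\mathcal P_M$,*

$$\lim_{A\to\infty}\liminf_{n\to\infty}n^\alpha\mathcal R_n(\mathcal P(A))=\lim_{A\to\infty}\limsup_{n\to\infty}n^\alpha\mathcal R_n(\mathcal P(A))=\gamma_ML^{1-\alpha}.$$

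*For $\mathcal P=\mathcal P_S$ both limits equal $\gamma_SL^{1-\alpha}=(2+2\beta/d)^\alpha\gamma_1L^{1-\alpha}$. The forecaster $\widehat m_n$ attains these bounds simultaneously for all $\beta$, $L$ and $w$.*

**Remark 4.1.** For $w=1/\pi_P$ we get $J(P)=\int_Q\sigma^2/\pi_P$, the normalization of Neumann and Thorarinsdottir (2006), and $R_n$ is the forecasting counterpart of their $L_2$-risk. Theorem 3.1 covers this weight when $\pi_P$ is bounded away from zero. Theorem 4.1(i) holds for it too, because in its proof $\pi_P$ converges uniformly to a positive multiple of the normal density.

**Remark 4.2.** For $d=1$, the functions used for Theorem 4.1(i) satisfy $|m(x)|\le|x|/2$ for $|x|>2$. They therefore obey the drift condition of Neumann and Thorarinsdottir with fixed constants. That condition alone does not make the mixing uniform. One also needs a common bound for $m$ on the remaining compact set, and their upper bound should be read with this addition.

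**Remark 4.3.** By a diagonal argument, the iterated limits in Corollary 4.1 become ordinary limits if $A=A_n\to\infty$ slowly enough. We do not determine the exact constant for fixed $A$, for $\beta\le d/2$, or without (A2).

## 5. Proofs

*Proof of Lemma 2.1.* Put $V_t=\Gamma+\sum_{s\le t}F_sF_s'$, $U_t=\sum_{s\le t}F_sX_{s+1}$ and $v_t=F_t'V_t^{-1}F_t$. Since $V_{t-1}^{-1}-V_t^{-1}\succeq V_t^{-1}F_tF_t'V_t^{-1}$,

$$\widehat y_t^2-2\widehat y_tX_{t+1}\le U_{t-1}'V_{t-1}^{-1}U_{t-1}-U_t'V_t^{-1}U_t+v_tX_{t+1}^2.$$

Sum over $t$, use $-U_N'V_N^{-1}U_N\le u'V_Nu-2u'U_N$, and take expectations. These exist because $\widehat y_t^2\le\sum_{s<t}e_sX_{s+1}^2$. When $e_t=1$, we have $E(X_{t+1}|\mathcal F_t)=m(Y_t)$ and $E(X_{t+1}^2|\mathcal F_t)\le2A^2$. Finally, $v_t\le\log(\det V_t/\det V_{t-1})$, and $\log\det$ is concave. $\square$

We shall repeatedly use the following fact. Let $\zeta_t$ be $\mathcal F_{t+1}$-measurable vectors with $E(\zeta_t|\mathcal F_{t-d})=0$. A sum of at most $n$ of them splits into $d+1$ martingales. Hence

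$$E\Big|\sum\zeta_t\Big|^2\le(d+1)\sum E|\zeta_t|^2,\qquad P\Big(\Big|\sum\zeta_t\Big|>x\Big)\le2(d+1)\exp\Big(-\frac{x^2}{2(d+1)^2nM^2}\Big).\tag{5.1}$$

The second bound requires $|\zeta_t|\le M$. It follows from the Hilbert space version of Azuma's inequality (Pinelis, 1994, Theorem 3.5).

*Proof of Theorem 3.1.* Fix the true $\beta$ and a large $q$. All $O$ and $o$ terms are uniform in $P$, $w$ and $B$, but may depend on $q$. Constants $C$ do not depend on $q$.

*(a) Stacking.* By the projection property of least squares,

$$|\widehat\theta|^2\le2\widehat\theta'G\widehat\theta\le2\sum c_tI(Y_t\in B)X_{t+1}^2.\tag{5.2}$$

Since $\widehat\theta$ is $\mathcal F_{r-d}$-measurable, (A2) gives $E(T^{B,j,l})^2\le4qA^3$. Also $E(T^0)^2\le2A^2n$. Both bounds hold for all trial values, and the dimension of $F^B$ is at most a power of $\log n$. Jensen's inequality, stationarity and Lemma 2.1 now give, for every $u$ with entries in $[0,1]$,

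$$EI(Y_n\in B)(\widehat m_n-m(Y_n))^2\le EI(Y_r\in B)(u'F^B-m(Y_r))^2+O(n^{-1}\log^Cn).\tag{5.3}$$

The remainders add up to $o(n^{-\alpha})$. We may let $u$ depend on $P$, $w$ and $B$. We use only the components belonging to $(\beta,q)$, and give $T^0$ the coefficient one.

*(b) Rarely visited cells.* Put $\ell_B=\sum_{t\le r}I(N_t(B)<nb/q)p_t$. At most $nb/q+d+1$ visits to $B$ have $N_t(B)<nb/q$, so $E\int_B\ell_B\le nb/q+d+1$. The oscillation of $\ell_B$ on $B$ is at most $An/K$. For large $n$, therefore, $E\ell_B\le2n/q$ on $B$, and

$$\sum_{t\le r}Ee_tf(Y_t)^2\le(2n/q)\|f\|^2,\qquad f\in L_2(Q).$$

By (2.2), $\sum_kk^{1/\rho}\langle m,\varphi_k\rangle^2\le C$. Apply Lemma 2.1 with the first $n$ coefficients of $m$. Since $\rho<1$, its right-hand side is at most

$$Cn^{1-1/\rho}+C(n/q)^{1-\alpha}+2A^2\sum_k\log\big(1+2(n/q)^\alpha k^{-1/\rho}\big)\le C(n/q)^{1-\alpha}.$$

Shortening the sample decreases the counts, so $e_r\le e_t(Y_{r-t},\dots,Y_r)$. By Jensen's inequality and stationarity,

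$$Ee_r(T^0-m(Y_r))^2\le Cq^{\alpha-1}n^{-\alpha}.\tag{5.4}$$

*(c) Local least squares.* The cell occupied at time $r$ may depend on earlier innovations. We therefore need a concentration bound for the local loss.

Fix $B$ and $j$. Let $\theta_k=\int_Bm\varphi_k^B$, $\mu_k^B=K^{2\beta}\mu_k$ and $L_B=\sum_k\mu_k^B\theta_k^2$, so that $\sum_BL_B\le L$. Put $\Delta_B=(L_B+b)n^{-\alpha}$ and $\sigma_B=\sup_B\sigma$. Take numbers $u_k\in[0,1]$ equal to $1$ for $k\le D_0$ and to $0$ for $k>D$, and let

$$\widehat f=\sum_{k\le D}u_k\widehat\theta_k\varphi_k^B,\qquad\Psi=\sum_k(1-u_k)^2\theta_k^2+\frac{\sigma_B^2}{ns_j}\sum_ku_k^2.$$

As $\mu_{D_0}^B\asymp n^\alpha$, the quantities $\sum_{k>D_0}\theta_k^2$, $D/n$ and $\Psi$ are all $O(\Delta_B)$. We claim that, uniformly in $(u_k)$,

$$EI(\Omega_{B,j})\big(\|\widehat f-m\|_{L_2(B)}^2-\Psi\big)_+=o(\Delta_B).\tag{5.5}$$

The weight $c_t\le q/n$ is $\mathcal F_{t-d}$-measurable, and $|\Phi|^2\le CD/b=O(n^{1-\alpha})$. Put $\ell=\sum c_tp_t$. Since $\alpha>1/2$, (5.1) shows that, outside an event $\mathcal N$ whose probability is smaller than every power of $1/n$,

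$$\Big\|G-\int_B\Phi\Phi'\ell\Big\|\le\frac1K,\qquad\frac1b\Big|\sum c_tI(Y_t\in B)-\int_B\ell\Big|\le\frac1K.$$

On $\Omega_{B,j}$ the number of visits with $c_t\ne0$ is $s_jnb+O(1)$. The oscillation of $\ell$ on $B$ is at most $qA/K$. Thus, on $\Omega=\Omega_{B,j}\setminus\mathcal N$ and in the operator norm,

$$\sup_B|\ell-1|=O(1/K),\qquad\|G-I\|=O(1/K).\tag{5.6}$$

The event $\mathcal N$ is negligible in (5.5), since $E|\widehat\theta|^4=O(1)$ by (5.2).

Let $\theta=(\theta_k)_{k\le D}$ and $m^\perp=m-\theta'\Phi$ on $B$. On $\Omega$ we have $\widehat\theta-\theta=G^{-1}(Z+W)$, where

$$Z=\sum c_t\Phi(Y_t)\sigma(Y_t)\varepsilon_{t+1},\qquad W=\sum c_t\Phi(Y_t)m^\perp(Y_t).$$

Here $\|EZZ'\|=O(1/n)$. By (5.1), $E|W-\int_B\Phi m^\perp\ell|^2=O(n^{-\alpha}\|m^\perp\|^2)$. By orthogonality and Bessel's inequality,

$$\Big|\int_B\Phi m^\perp\ell\Big|=\Big|\int_B\Phi m^\perp(\ell-1)\Big|=O(\|m^\perp\|/K)\quad\text{on }\Omega.$$

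Hence $EI(\Omega)|\widehat\theta-\theta-Z|^2=o(\Delta_B)$. Up to $o(\Delta_B)$ in $L_1$, the loss on $\Omega$ is therefore $\sum_k(u_kZ_k-(1-u_k)\theta_k)^2$. The mixed term in this sum has $L_1$-norm $O((\Delta_B/n)^{1/2})=o(\Delta_B)$.

Let $U=\mathrm{diag}(u_k)$ and $z_t=c_tU\Phi(Y_t)\sigma(Y_t)\varepsilon_{t+1}$. Then

$$|UZ|^2=\sum_t|z_t|^2+2\sum_t\Big\langle\sum_{s<t}z_s,z_t\Big\rangle.$$

The last sum is a martingale. Conditioning on $\mathcal F_{t-d}$ and using (A2), we find

$$E\Big\langle\sum_{s<t-d}z_s,z_t\Big\rangle^2=O(n^{-2})\,E\Big|\sum_{s<t-d}z_s\Big|^2=O(D/n^3).$$

The $d$ remaining values of $s$ are covered by $E|z_t|^4=O(D^2/(bn^4))=O(D/n^3)$. So the martingale has $L_2$-norm $O(\sqrt D/n)=o(\Delta_B)$. By (5.1), the same is true of the difference between $\sum|z_t|^2$ and

$$\sum E(|z_t|^2|\mathcal F_{t-d})=\frac1{ns_j}\int_B|U\Phi|^2\sigma^2\ell.$$

Together with (5.6), this proves (5.5).

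Put $\nu_j=b^{-1}P(Y_r\in B,\Omega_{B,j})$. Both $\widehat f$ and $\Omega_{B,j}$ are $\mathcal F_{r-d}$-measurable. Moreover, $p_r\le A$ and $E[I(\Omega_{B,j})\sup_Bp_r]\le\nu_j+A/K$. It follows that

$$EI(Y_r\in B,\Omega_{B,j})(\widehat f(Y_r)-m(Y_r))^2\le\nu_j\Psi+o(\Delta_B).\tag{5.7}$$

*(d) Choice of the shrinkage factors.* Let $w_B=\sup_Bw$ and

$$H(\tau)=w_B\sum_j\nu_j(1+s_j\tau)^{-2}\le A^2(1+\tau/q)^{-2}.$$

Take $\lambda\ge1/q$. In the first band put $y_k=0$ and $\tau_k=\infty$. For $k$ in a band $l\ge2$ put

$$y_k=\lambda n^{-\alpha}\mu^B_{(l-1)D_0},\qquad\tau_k=\inf\{\tau\ge0:H(\tau)\le y_k\}.$$

At level $j$ use $u_{j,k}=s_j\tau_k/(1+s_j\tau_k)$. These factors are constant on bands and equal to one on the first band. For $k>D$, (2.2) gives $y_k\ge(1-o(1))q^{-1}(q/c_d)^{1/\rho}>A^2$ if $q$ is large, so $u_{j,k}=0$. The factors are thus admissible in (5.3) and (5.7).

The bias terms of the cell add up to

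$$w_B\sum_j\nu_j\sum_k(1-u_{j,k})^2\theta_k^2=\sum_kH(\tau_k)\theta_k^2\le\lambda n^{-\alpha}L_B.\tag{5.8}$$

For the variance terms, direct integration gives

$$w_B\sum_j\frac{\nu_ju_{j,k}^2}{s_j}=\int_0^{\tau_k}(H(\tau)-H(\tau_k))\,d\tau=\int_0^\infty(H(\tau)-y_k)_+\,d\tau.$$

We have $y_k\ge\lambda n^{-\alpha}\mu_{k-D_0}^B$ for $k>D_0$, and $\#\{k:\mu_k\le x\}\le(1+1/q)c_dx^\rho+O(1)$. Hence

$$\sum_k(H-y_k)_+\le(D_0+O(1))H+(1+1/q)\alpha c_d\,bn^{1-\alpha}\lambda^{-\rho}H^{1+\rho}.$$

Since $\int H\le A^2q$, the variance terms of the cell add up to at most

$$bn^{-\alpha}\Big\{\frac{A^4}q+(1+1/q)\alpha c_d\lambda^{-\rho}\sigma_B^2\int_0^\infty H^{1+\rho}+o(1)\Big\}.\tag{5.9}$$

If $q>A+1$, then $P(S_B>q)=o(b)$ by (5.1). On $\Omega_{B,j}\cap\{S_B\le q\}$ we have $s_j\ge S_B/(1+1/q)$. By (3.1), (3.3) and dominated convergence, for each $\tau$,

$$H(\tau)\le w_B\pi_B\,h_\xi\Big(\frac{\pi_B\tau}{1+1/q}\Big)+o(1).$$

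The excess of the left side over the main term is at most $A^2(1+\tau/q)^{-2}$. Dominated convergence therefore also yields

$$\int_0^\infty H^{1+\rho}\le(1+1/q)\kappa_\xi w_B^{1+\rho}\pi_B^\rho+o(1).$$

Now add (5.8) and (5.9) over the cells. The Riemann sums converge uniformly, by equicontinuity. With $c=c_d\kappa_\xi J(P)$, (5.3), (5.4) and (5.7) give

$$n^\alpha R_n(\widehat m_n,P)\le\lambda L+(1+1/q)^2\alpha c\lambda^{-\rho}+Cq^{\alpha-1}+o(1).$$

The infimum of $\lambda L+\alpha c\lambda^{-\rho}$ is $\gamma_\xi L^{1-\alpha}J(P)^\alpha$, and it corresponds to $\lambda^*=((1-\alpha)c/L)^\alpha$. Take $\lambda=\lambda^*+1/q$, and let first $n$ and then $q$ tend to infinity. $\square$

*Proof of Lemma 3.1.* Let $T$ be the first positive point, given a point at $0$. The probability that $i_0<\dots<i_j$ are consecutive points is $\vartheta\prod_lP(T=i_l-i_{l-1})$. So the gaps $T_1,T_2,\dots$ to the left of a point at $0$ are independent copies of $T$. Also, $\vartheta P(T>l)$ is the probability that $-l$ is the last nonpositive point. Summing over $l\ge0$ gives $ET\le1/\vartheta$.

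Let $M(k)=\min\{j:T_1+\dots+T_j>k\}$, so that $M(k)=N+1$, and put $u(k)=Ex^{M(k)}$. Restarting after the gap with index $M(k)$ shows that $M(k+l)\le M(k)+M'(l)$, where $M'$ is a copy of $M$ independent of $M(k)$. Hence $u(k+l)\ge u(k)u(l)$.

Since $M(l)=j$ for exactly $T_j$ values of $l\ge0$,

$$\Sigma:=\sum_{l\ge0}u(l)=\frac{x\,ET}{1-x}\le\frac x{(1-x)\vartheta}.$$

The function $u$ is nonincreasing. Splitting the series at $k$ gives $\Sigma\ge ku(k)+u(k)\Sigma$. Thus

$$u(k)\le\frac{\Sigma}{k+\Sigma}\le \frac{x}{x+(1-x)k\vartheta},$$

and we divide by $x$. $\square$

*Proof of Theorem 3.2.* (i) Consecutive states overlap when $d>1$, so we first sample the chain at random times. Let $t_0=r$, and let $t_i-t_{i-1}$, $i\in\mathbb Z$, be i.i.d. uniform on $\{d,d+1\}$ and independent of the process. Put $\bar d=d+1/2$. Then $Y_i^*=Y_{t_i}$ is a stationary Markov chain. By (A2), its transition law has on $Q$ a density $p^*(y,\cdot)\in\mathrm{Lip}(A)$.

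We split this chain as in Nummelin (1978). With further independent uniform variables $V_i$, call $i$ a renewal if

$$Y_i^*\in B\quad\text{and}\quad V_i\,p^*(Y_{i-1}^*,Y_i^*)\le\inf_Bp^*(Y_{i-1}^*,\cdot).$$

Given the past and a renewal at $i$, the state $Y_i^*$ is uniform on $B$. The renewals therefore form a stationary renewal set, and

$$b(\pi_B-A/K)\le\vartheta\le b\pi_B.$$

Let $k=\lfloor(r-n^{2/3})/\bar d\rfloor$, and let $N$ count the renewals in $\{-k,\dots,-1\}$. By Chebyshev's inequality, $P(t_{-k}<0)=O(n^{-1/3})$.

Let $\chi_t$ indicate that $t$ is a sampling time. Read backwards from $r$, these indicators are a function of an irreducible aperiodic finite Markov chain. So their means tend to $1/\bar d$, and their covariances to zero, at a geometric rate. Conditioning on the process, we obtain

$$E\Big(\sum_{0\le t<r}(\chi_t-1/\bar d)I(Y_t\in B)\Big)^2=O(n).$$

Consequently $\bar dN\le N_r(B)+n^{2/3}$ with probability $1-O(n^{-1/3})$. Lemma 3.1 with $x=\exp(-z\bar d/(nb))$ now yields

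$$b^{-1}E\big[I(Y_r\in B)e^{-zS_B}\big]\le\frac{(1+o(1))\,\vartheta/b}{x+(1-x)k\vartheta}+\frac AK+O\Big(\frac{n^{-1/3}}b\Big)=\frac{\pi_B}{1+z\pi_B}+o(1).$$

This also holds if $\vartheta=0$. It is (3.1) for the exponential law.

(ii) By stationarity, $P(Y_t\in B,N_t(B)\le x)$ is nonincreasing in $t$. At most $x+d+1$ of these events can occur. The probability for $t=r$ is thus at most $(x+d+1)/(r+1)$, whence

$$b^{-1}P(Y_r\in B,S_B\le s)\le\min(s,\pi_B)+o(1)=\pi_BP(\pi_B\xi\le s)+o(1)$$

for uniform $\xi$. Integrate against $ze^{-zs}ds$.

(iii) Put $\ell=n^{-1}\sum_{0\le t<r-d}p_t\in\mathrm{Lip}(A)$, and take a cube $C$ of fixed side $\delta$ with $B\subseteq C\subseteq Q$. By (5.1), $S_B$ differs from the average of $\ell$ over $B$ by $o(1)$ in $L_1$. By (5.1) and (3.2), the averages of $\ell$ and $\pi_P$ over $C$ also differ by $o(1)$ in $L_1$. The Lipschitz property gives $E|S_B-\pi_B|\le2A\delta+o(1)$, and $\delta$ is arbitrary. Since $P(Y_r\in B|\mathcal F_{r-d})\le Ab$, (3.1) follows. $\square$

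For the lower bounds we need the Bayes risk of forecasting from a stretch of random length. Let $f$ be a continuous probability density on $\mathbb R$, put $\bar f(x)=f(x_1)\cdots f(x_d)$, and suppose that $\mathcal U=\{x\in(0,1)^d:\bar f(x)>0\}$ is not empty. Let $f_n(\cdot|u)$, $|u|\le1/\log n$, be regular parametric families of densities. Suppose that, uniformly, their Fisher information tends to $1/v$ and $f_n(\cdot|u)=(1+o(1))f$ on $[0,1]$.

A *spell* with function $g$ is a sequence $(Z_i)_{i\ge1}$ of the following kind. The variables $Z_1,\dots,Z_d$ are i.i.d. with density $f_n(\cdot|0)$. For $i\ge d$, $Z_{i+1}$ has conditional density $f_n(\cdot|g(\bar Z_i))$, where $\bar Z_i=(Z_i,\dots,Z_{i-d+1})'$. For a prior $\Pi_n$ put

$$\mathcal B_n(k)=\inf_T\int E_g\big[w(\bar Z_k)(T(Z_1,\dots,Z_k)-g(\bar Z_k))^2\big]\,\Pi_n(dg)$$

if $k\ge d$, and $\mathcal B_n(k)=0$ otherwise.

**Lemma 5.1.** *Let $a,L,\epsilon>0$ and $\kappa_\xi<\infty$. There are priors $\Pi_n$ on functions $g\in C_c^\infty(\mathcal U)$ with $\mathcal E(g)\le L$, $\|g\|_\infty=O(n^{-\alpha/2})$ and $\|\nabla g\|_\infty=O(1)$ such that*

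$$\liminf_{n\to\infty}n^\alpha E\mathcal B_n(k_n)\ge\frac{1-\epsilon}a\,\gamma_\xi L^{1-\alpha}\Big(v\int_Qw^{1+\rho}(a\bar f)^\rho\Big)^\alpha$$

*for all random integers $k_n$ with $k_n/n\to a\xi$ in distribution.*

*Proof.* We combine the localization of Golubev and Nussbaum (1990) with the van Trees inequality. Put $p=a\bar f$, $J=v\int_Q w^{1+\rho}p^\rho$, $c=c_d\kappa_\xi J$ and $\lambda=((1-\alpha)c/L)^\alpha$. Let $\psi(t)=E[t/(1+\xi t)]$, so that $\psi'=h_\xi$. On $\mathcal U\times(0,\infty)$ define the continuous function

$$\tau(x,y)=\int_0^\infty I\Big(w(x)p(x)h_\xi(p(x)t)>\lambda(y/c_d)^{1/\rho}\Big)dt.$$

Integrating first over $y$, we find

$$v\iint(y/c_d)^{1/\rho}\tau\,dx\,dy=(1-\alpha)c\lambda^{-1-\rho}=L,$$

$$v\iint w\,\psi(p\tau)\,dx\,dy=c\lambda^{-\rho}=\gamma_\xi L^{1-\alpha}J^\alpha.$$

Multiply $\tau$ by a continuous cutoff function. We can thereby make its support compact and the first integral smaller than $L$, while the second loses at most a factor $1-\epsilon$.

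Fix a small $\eta>0$. Only finitely many $j$ have $\tau(\cdot,j\eta)\not\equiv0$, and the smallest of them tends to infinity as $\eta\to0$. By Weyl's law and approximation, there are orthonormal $\phi_j\in C_c^\infty((0,1)^d)$, for these $j$, with $\mathcal E(\phi_j)\le(1+\delta_\eta)(j/c_d)^{1/\rho}$, where $\delta_\eta\to0$ as $\eta\to0$.

Divide $Q$ into $M^d\sim\eta n^{1-\alpha}$ equal cubes with centers $x_i$. Let $\phi_{ij}$ be the normalized copy of $\phi_j$ on the $i$th cube, and put

$$g=\sum_{i,j}\theta_{ij}\phi_{ij},\qquad\theta_{ij}=(v\tau_{ij}/n)^{1/2}\zeta_{ij},\qquad\tau_{ij}=\tau(x_i,j\eta).$$

The $\zeta_{ij}$ are i.i.d. with mean zero and variance one. Their density is smooth and compactly supported, with Fisher information at most $1+\epsilon$.

Then $\|g\|_\infty=O(n^{-\alpha/2})$ and $\|\nabla g\|_\infty=O(Mn^{-\alpha/2})=O(1)$. The energy $\mathcal E(g)$ is a sum of $M^d$ independent terms of size $O(M^{-d})$. Its mean is asymptotically at most

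$$(1+\delta_\eta)\,v\eta\sum_j(j\eta/c_d)^{1/\rho}\int\tau(x,j\eta)\,dx,$$

which is less than $L$ for small $\eta$. So $\mathcal E(g)\le L$ with probability tending to one. Let $\Pi_n$ be the law of $g$ conditioned on this event. Forecasts may be restricted to size $O(n^{-\alpha/2})$, so the conditioning changes the Bayes risks by $o(n^{-\alpha})$, uniformly in $k$. We can therefore compute with the product prior.

Given $Z_1,\dots,Z_{k-d}$, the density of $\bar Z_k$ on $Q$ is $(1+o(1))\bar f$. The risk of $T$ is thus at least $(1-o(1))E\int w\bar f(\widehat g-g)^2$, where $\widehat g(x)$ is $T$ with $x$ substituted for $\bar Z_k$. The Fisher information of $Z_1,\dots,Z_{k-d}$ about $\theta_{ij}$ is at most $(1+o(1))k\bar f(x_i)/v$.

The van Trees inequality bounds the Bayes risk for one coordinate below by the reciprocal of the sum of the mean sample information and the prior information (Gill and Levit, 1995). With Bessel's inequality on each cube, this gives

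$$\mathcal B_n(k)\ge\frac v{(1+\epsilon)n}\sum_{i,j}\frac{w(x_i)\bar f(x_i)\tau_{ij}}{1+(k/n)\bar f(x_i)\tau_{ij}}-o(n^{-\alpha}),$$

uniformly in $k\ge d$. Hence

$$\liminf_{n\to\infty}n^\alpha E\mathcal B_n(k_n)\ge\frac{v\eta}{(1+\epsilon)a}\sum_j\int w(x)\psi\big(p(x)\tau(x,j\eta)\big)dx.$$

Choose $\eta$ small and rename $\epsilon$. $\square$

*Proof of Theorem 4.1.* (i) Fix $a>0$, and let $f$ be the standard normal density. Let $I_n$ be the interval with right endpoint $-1$ and standard normal measure $1/(an)$. Put $\mathcal A_n=(-\infty,n]\setminus I_n$, and let $f_n(\cdot|u)$ be the density of $\mathcal N(u,1)$ conditioned on $\mathcal A_n$. Lemma 5.1 applies with $v=1$ and exponential $\xi$.

For $g$ drawn from its prior, and $M_n=3n2^{n-1}$, consider the Gaussian autoregression with

$$m(x)=\begin{cases}g(x),&x_1\in\mathcal A_n,\\ M_n,&x_1\in I_n,\\ \min(x_1/2,M_n),&x_1>n.\end{cases}$$

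Since $m$ is bounded, Doeblin's condition holds and there is a unique stationary law $P_g$. Given $\mathcal F_{t-d}$, the density of $Y_t$ on $Q$ is a product of $d$ normal densities. One mean is $\mathcal F_{t-d}$-measurable and the others are values of $g$. So (A1) to (A3) hold with $A$ independent of $n$ and $g$. All estimates below are uniform in $g$.

Call an innovation small if its modulus is at most $n/10$. Among $O(n)$ given innovations, all are small with probability $1-O(ne^{-n^2/200})$. While the innovations are small, the process has three properties.

- It cannot move from $\mathcal A_n$ to $(n,\infty)$.
- It stays below $M_n+n/10$, and so it remains above $n$ for at most $n+1$ consecutive steps.
- If $X_t\in I_n$, then $|X_{t+i}-3n2^{n-i}|\le n/5$ for $1\le i\le n+2$. Thus $X_{t+1},\dots,X_{t+n+1}>n$ and $X_{t+n+2}\in(1,n]$.

Put $p=P_g(X_0\in\mathcal A_n)$ and $\omega=P_g(X_0\in I_n)$. Up to a negligible event, $X_0>n$ holds if and only if one of $X_{-1},\dots,X_{-n-1}$ lies in $I_n$, and at most one of them does. Together with a one-step calculation this gives

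$$1-p=(n+2)\omega+o(1),\qquad\omega=(1+o(1))\frac p{an}+O(e^{-n^2/8}).$$

Therefore $p\to a/(1+a)$ and $n\omega\to1/(1+a)$. Moreover, $\pi_{P_g}\to a\bar f/(1+a)$ uniformly on $Q$, so

$$J(P_g)\to(1+a)^{-\rho}J_a,\qquad J_a=\int_Qw^{1+\rho}(a\bar f)^\rho.$$

In particular, $P_g\in\mathcal P_G(A)$ for large $A$.

For $k\ge d$, let $C_k$ be the event that $X_{-k-2}\in I_n$, that the next $n+2$ innovations are small, and that $X_{n-k+1},\dots,X_n\in\mathcal A_n$. These events are disjoint, because $-k-2$ is the last visit to $I_n$ up to time $n$. On $C_k$, all observations come after this visit. The law of the $n+2$ values following the visit does not involve $g$.

Put

$$\delta_n=\sup_{|u|\le1/\log n}\mathcal N(u,1)(\mathcal A_n^c)\sim\frac1{an}.$$

Given those $n+2$ values, the density of the last $k$ values on $\mathcal A_n^k$ is at least $(1-\delta_n)^k$ times that of a spell. The first $d$ of them are indeed drawn with parameter zero, since $X_{n-k}>1$. For every forecaster, therefore,

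$$\int R_n(T,P_g)\,\Pi_n(dg)\ge\frac{1-o(1)}{(1+a)n}\sum_k(1-\delta_n)^k\mathcal B_n(k)=\frac{a-o(1)}{1+a}E\mathcal B_n(k_n),$$

where $k_n$ is geometric with parameter $\delta_n$. As $k_n/n\to a\xi$ in distribution, Lemma 5.1 gives

$$\liminf_{n\to\infty}n^\alpha\mathcal R_n(\mathcal P_G(A))\ge\frac{1-\epsilon}{1+a}\gamma_ML^{1-\alpha}.$$

Since $a$ and $\epsilon$ are arbitrary, (i) follows.

(ii) Fix $\epsilon>0$ and a large integer $N$, and put $a=(1+\epsilon)/N$. Choose smooth densities $f_1,\dots,f_N$ with disjoint compact supports in $(0,1)$, each symmetric about $1/2$ and with variance $v=1/12$. They can be obtained by mixing bumps in $\{|x-1/2|<1/4\}$ with bumps in $\{|x-1/2|>1/3\}$. The density

$$f_i(x|u)=f_i(x)\big(1+u(x-1/2)/v\big)$$

has mean $1/2+u$ and variance $v-u^2$. Its Fisher information tends to $1/v$ as $u\to0$.

Put $J_i=v\int_Q w^{1+\rho}(\bar f_i/N)^\rho$, $J=\sum_iJ_i$ and $L_i=LJ_i/J$. Draw $g_1,\dots,g_N$ independently from the priors of Lemma 5.1 for $(f_i,a,L_i)$. Their supports are disjoint, so $g=\sum g_i$ satisfies $\mathcal E(g)\le L$.

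Let $(C_t)$ be a stationary process which runs cyclically through $1,\dots,N$. In the first case its holding times are i.i.d. geometric with mean $\lceil an\rceil$, and $\xi$ is exponential. In the second case they all equal $\lceil an\rceil$, and $\xi$ is uniform. Given this process and $\mathcal F_t$, let $X_{t+1}$ have density $f_{C_{t+1}}(\cdot|g(Y_t))$. Since $f_i(\cdot|u)\ge f_i/2$, coupling from the past gives a stationary version.

Then (2.1) holds with $m=1/2+g$ and $\sigma^2=v-g^2$. Assumptions (A1) to (A3) hold with $A$ independent of $n$ and $g$. Also $\pi_P\to N^{-1}\sum\bar f_i$ uniformly, so $J(P)\to J$. In the first case $(Y_t)$ is a Markov chain, because $C_t$ is a function of $X_t$.

Let $k_n$ be the elapsed length of the sojourn in progress at time $n$. In both cases $k_n/n\to a\xi$ in distribution, and $C_n$ is uniform and independent of $k_n$. Consider the event that the preceding $N-1$ sojourns last at least $n+d$ steps in total. It is independent of $(C_n,k_n)$. By the law of large numbers, its limiting probability exceeds $1-\epsilon$ if $N$ is large. On this event, all observations belong to the last $N$ sojourns.

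Condition on $(C_t)$. The first value of a sojourn in $i$ has conditional density at least $(1-o(1))f_i$, and $g$ vanishes at vectors which mix different supports. So the joint law of the last $N$ sojourns dominates $1-o(1)$ times the law of $N$ independent spells, with functions $g_1,\dots,g_N$. Under this law, the completed spells carry no information about the function of the current one.

Write $\mathcal B_{n,i}$ for the Bayes risks of the $i$th spell. The Bayes risk of every forecaster is eventually at least $(1-\epsilon)N^{-1}\sum_iE\mathcal B_{n,i}(k_n)$. By Lemma 5.1 and $a\ge1/N$, the lower limit of $n^\alpha$ times this quantity is at least

$$\frac{(1-\epsilon)^2}{1+\epsilon}\gamma_\xi\sum_iL_i^{1-\alpha}J_i^\alpha=\frac{(1-\epsilon)^2}{1+\epsilon}\gamma_\xi L^{1-\alpha}J^\alpha.$$

Divide by $J^\alpha$ and let $\epsilon\to0$. $\square$
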